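# Fisher SAM without PAC-Bayes: Volume and Sharpness Aware Generalisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher SAM trains a model on its worst-case loss over an ellipsoid defined by the Fisher information. It is supported by a generalisation bound of Kim, Li, Hu and Hospedales (2022), whose proof applies the PAC-Bayes theorem to a family of Gaussian priors and then estimates a KL divergence between full-covariance Gaussians. In this paper we derive the bound directly from Hoeffding's inequality. The parameters that overfit the training set occupy very little volume, so a perturbation with bounded density rarely lands among them. This gives a complete one-page proof, with the same assumptions, perturbation scale and rate, valid simultaneously for all parameters. Neither the PAC-Bayes theorem nor any divergence is used.

## 1. Introduction

Flat minima of the training loss have long been associated with good generalisation (Hochreiter & Schmidhuber, 1997). Sharpness-aware minimisation (SAM) (Foret et al., 2021) turns this association into a training objective, the largest loss in a Euclidean ball around the current parameters. Fisher SAM (Kim et al., 2022) measures the ball in the Fisher metric, so that the shape of the neighborhood changes from point to point.

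Both objectives come with generalisation bounds. The main theorem of Kim et al. (2022) says that the population loss, averaged over a Fisher-aligned Gaussian perturbation, exceeds the empirical Fisher SAM loss by at most a term of order $\sqrt{(k+\log(n/\delta))/n}$. Here $k$ is the number of parameters, $n$ the sample size and $1-\delta$ the confidence. Every proof that we know of this bound and its variants treats the perturbation as a PAC-Bayes posterior and matches it to a prior in KL divergence. The statistical work is then done inside the PAC-Bayes theorem, which is quoted.

In this paper we show that less is needed. A Gaussian perturbation has a bounded density, so it gives small probability to every set of small volume, including a set that depends on the training data. It therefore suffices to bound the volume of the overfitting parameters, which we do by integrating Hoeffding's inequality. The device goes back to McAllester (1999a) and Blanchard & Fleuret (2006). Our observation is that its most elementary form already gives the whole Fisher SAM theorem.

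The paper contributes the following.

1. We prove the Fisher SAM bound, uniformly over the parameter space, from the inequalities of Hoeffding, Markov and Cauchy–Schwarz and elementary Gaussian integrals.
2. We note that the same proof covers any metric whose eigenvalues lie in a fixed positive interval, even one that is discontinuous or depends on the training set.

## 2. Background

Let $S=(z_1,\dots,z_n)$, $n\ge2$, be an i.i.d. sample from a distribution $D$. Let $\ell(w,z)\in[0,1]$ be a jointly measurable loss, defined for $w\in\mathbb R^k$. The population and empirical losses are

$$
l_D(w)=\mathbb E_{z\sim D}[\ell(w,z)],\qquad l_S(w)=\frac1n\sum_{i=1}^n\ell(w,z_i).
$$

The original proof also requires a bounded loss. For a loss in $[0,l_{max}]$, all our error terms are multiplied by $l_{max}$.

Write $F(\theta)$ for the Fisher information matrix and $\|x\|_A^2=x^\top Ax$. For a radius $\gamma>0$, the empirical Fisher SAM loss is

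$$
l^\gamma_{FSAM}(\theta;S)=\sup_{\|\epsilon\|_{F(\theta)}\le\gamma}l_S(\theta+\epsilon). \tag{1}
$$

Replacing $F$ by the identity gives SAM. Kim et al. (2022) compare (1) with the population loss under the perturbation

$$
\epsilon\sim\mathcal N\big(0,\rho^2F(\theta)^{-1}\big),\qquad \rho=\frac{\gamma}{\sqrt k+\sqrt{\log n}}. \tag{2}
$$

They assume that the parameter space $\Theta$ is covered by $J=e^{O(k)}$ fixed Fisher ellipsoids of radius at most $r$, and that $F$ varies by a relative amount at most $\tau$ on each of them. Our $\tau$ is their $\epsilon_{min}$. Appendix A gives the precise conditions.

The only concentration result we quote is the inequality of Hoeffding (1963): for fixed $w$ and $t\ge0$,

$$
\Pr_S\big[l_D(w)>l_S(w)+t\big]\le e^{-2nt^2}. \tag{3}
$$

## 3. Our Method: Volume of the Overfitting Set

Fix a tolerance $t(w)\ge0$ before seeing the data, and say that $w$ *overfits* if $l_D(w)>l_S(w)+t(w)$. Let $U$ be the set of such $w$. Integrating (3) over $w$ gives

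$$
\mathbb E_S[\operatorname{vol}(U)]\le\int_{\mathbb R^k}e^{-2nt(w)^2}\,dw. \tag{4}
$$

On the other hand, once $S$ is fixed, every random vector $W$ with density at most $M$ satisfies

$$
\Pr[W\in U]\le M\operatorname{vol}(U). \tag{5}
$$

The right side of (5) does not depend on where $W$ is centred or how its covariance is oriented. A single bound on $\operatorname{vol}(U)$ therefore controls all such perturbations at once. We take $t(w)^2$ to be quadratic in $w$, so that (4) is a Gaussian integral and the average tolerance is bounded by a second moment.

The result is Theorem 3.2 of Kim et al. (2022), in the precise form of their Theorem A.4.

**Theorem 3.1 (Generalisation bound of Fisher SAM).** *Suppose Assumptions A.1–A.3 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, simultaneously for all $\theta\in\Theta$,*

$$
\mathbb E_\epsilon[l_D(\theta+\epsilon)]\le l^\gamma_{FSAM}(\theta;S)+\sqrt{\frac{O(k+\log\frac n\delta)}{n-1}}, \tag{6}
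$$

*where $\epsilon$ is distributed as in (2).*

**Remark 3.2.** As in the original proof, the implied constant depends only on $r/\gamma$, $\tau$ and the constant in $\log J=O(k)$. The original statement quantifies over $\theta$ before the sample is drawn, but its proof yields the stronger simultaneous version. That version is the one that applies to a trained model, and it is the one we prove.

We outline the argument here and give every detail in Appendix A.

*Proof (sketch).* For each ellipsoid of the cover, let the squared tolerance grow quadratically with the distance from its centre. By (4) and Markov's inequality, all $J$ overfitting sets have small volume with probability at least $1-\delta$. Now take any $\theta$ and an ellipsoid of the cover containing it. By (5), the point $W=\theta+\epsilon$ overfits with probability at most $1/\sqrt n$. By the choice of $\rho$, it leaves the neighborhood in (1) with probability at most $1/\sqrt n$. If neither happens, $l_D(W)$ is at most the Fisher SAM loss plus the tolerance at $W$. Averaging over $W$ gives (6). ∎

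### 3.1. Illustration: A Single Ellipsoid

The proof uses the assumptions only through a distance, a determinant and a trace. When the metric has bounded eigenvalues, one ellipsoid controls all three.

**Corollary 3.3.** *Fix $B>0$ and $0<a\le b$. Suppose that for all $\theta\in\Theta$ we have $\|\theta\|\le B$, and that $F(\theta)$ is any symmetric matrix, possibly depending on $S$, with $aI\preceq F(\theta)\preceq bI$. Then the conclusion of Theorem 3.1 holds, with a constant depending only on $aB^2/\gamma^2$ and $b/a$.*

*Proof.* The proof in Appendix A needs only the inequalities (9), for centres $\bar\theta_j$ and positive definite matrices $F_j$ fixed before sampling. Take $J=1$, $\bar\theta_1=0$, $F_1=aI$, $r=B\sqrt a$ and $\tau=\log(b/a)$. Then $\|\theta\|_{F_1}\le r$, $\det F(\theta)\le b^k=e^{k\tau}\det F_1$, and $\operatorname{Tr}(F_1F(\theta)^{-1})\le k$. ∎

This includes SAM, where $a=b=1$. It also includes the damped minibatch metric $I+\eta\hat F(\theta)$ that Kim et al. (2022) use in their experiments, provided the squared gradients on the diagonal of $\hat F$ are bounded.

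## 4. Related Work

The SAM bound of Foret et al. (2021) combines the PAC-Bayes theorem (McAllester, 1999b) with a predefined family of priors, following Langford & Caruana (2002). It passes from the average training loss to the worst case through the chi-square tail bound of Laurent & Massart (2000). Kim et al. (2022) adapt this scheme to covariances that depend on the parameter. Ujváry et al. (2022) follow their argument for learned covariances, and Truong et al. (2023) use a similar one on Riemannian manifolds. Recent bounds for Fisher-geometric sharpness (Ahmed et al., 2026) and for SAM on the Boolean cube (Tran, 2026) also start from PAC-Bayes. The latter includes a volume bound, obtained from a uniform posterior on a Hamming ball.

Bounding the measure of the hypotheses that violate their individual confidence bounds is an older idea. It underlies the quantifier reversal argument of McAllester (1999a). The closest precedent for our proof is the constant-volume case of *Occam's hammer* (Blanchard & Fleuret, 2006, Proposition 2), which its authors develop into an alternative to PAC-Bayes. Inequalities (4) and (5) are that argument for bounded densities, with the weight $e^{-2nt(w)^2}$ in the role of their level function. Suprema of densities play a similar part in bounds based on maximal leakage (Esposito et al., 2021). We use these ideas, but quote none of these results.

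## 5. Comparison with the PAC-Bayes Proof

| Task | Kim et al. (2022) | This paper |
|---|---|---|
| Control the sample | PAC-Bayes theorem for each of $J$ priors | Integrate (3), then apply Markov's inequality once |
| Handle a data-dependent $\theta$ | Compute and bound a Gaussian KL divergence | Probability ≤ peak density × volume, and one second moment |
| Reach the worst-case loss | Quoted chi-square tail bound | The same bound, proved in Appendix B |

The saving is in the first two rows. A self-contained version of the original argument must prove the PAC-Bayes theorem, usually through an exponential moment estimate for the squared generalisation gap and the Donsker–Varadhan change of measure. It must also derive the Gaussian KL formula. None of these three steps appears here. We retain from Kim et al. the cover, which is part of the hypotheses, and the determinant and trace estimates in (9). Splitting according to whether the perturbation stays in the neighborhood is due to Foret et al. (2021).

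There is a small cost in the constants hidden by $O(\cdot)$. Before they are absorbed, the error term of Kim et al. is

$$
\frac1{\sqrt n}+\sqrt{\frac{\frac{r^2}{2\rho^2}+k\tau+\log\frac{Jn}{\delta}}{2(n-1)}}.
$$

Ours, in (7) below, has a second $1/\sqrt n$ and an additional $k/2$ in the numerator, with a slightly smaller logarithm. These differences add only an absolute constant to the constant in (6).

## 6. Conclusion

The generalisation bound of Fisher SAM follows from two elementary facts: overfitting parameters have small volume, and a perturbation with bounded density seldom meets a set of small volume. Gaussianity of the perturbation enters only through its peak density, its first two moments and its probability of leaving the neighborhood. The argument can therefore be tried on any sharpness-aware objective for which these quantities are known.

## Appendix A. Theorem 3.1 and Proof

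The three conditions below are those of Kim et al. (2022, Appendix A). Their first assumption also bounds the diameter of $\Theta$ and the smallest eigenvalue of each $F_j$. We need neither bound.

**Assumption A.1.** There are points $\bar\theta_1,\dots,\bar\theta_J\in\mathbb R^k$ and radii $r_j\le r$, fixed independently of $S$, such that each $F_j=F(\bar\theta_j)$ is positive definite and the ellipsoids

$$
R_j=\{\theta\in\mathbb R^k:\|\theta-\bar\theta_j\|_{F_j}\le r_j\}
$$

cover $\Theta$. Their number satisfies $\log J\le C_0k$ for a constant $C_0$.

**Assumption A.2.** Let $\lambda_i(\cdot)$ denote the $i$-th largest eigenvalue. There is a constant $\tau>0$ such that $|\lambda_i(F(\theta))/\lambda_i(F_j)-1|\le\tau$ for all $i$, $j$ and $\theta\in R_j$.

**Assumption A.3.** For all $j$ and $\theta\in R_j$, the matrix $F(\theta)$ is non-singular, hence positive definite, and every entry of $F_jF(\theta)^{-1}-I$ lies in $[-\tau,\tau]$.

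Here is the theorem again, with its constants written out.

**Theorem A.4 (Generalisation bound of Fisher SAM).** *Suppose Assumptions A.1–A.3 hold, let $\delta\in(0,1)$, and put*

$$
K=\frac{r^2}{2\rho^2}+\frac k2+k\tau+\log\frac{J\sqrt n}{\delta},\qquad C=9+\tau+C_0+\frac{r^2}{\gamma^2}.
$$

*With probability at least $1-\delta$ over $S$, for all $\theta\in\Theta$ and with $\epsilon$ as in (2),*

$$
\mathbb E_\epsilon[l_D(\theta+\epsilon)]-l^\gamma_{FSAM}(\theta;S)\le\frac2{\sqrt n}+\sqrt{\frac K{2n}}. \tag{7}
$$

*Moreover,*

$$
\frac2{\sqrt n}+\sqrt{\frac K{2n}}\le\sqrt{\frac{C\,(k+\log\frac n\delta)}{n-1}}. \tag{8}
$$

*Proof.* For $\theta\in R_j$ we have

$$
\|\theta-\bar\theta_j\|_{F_j}\le r,\qquad \det F(\theta)\le e^{k\tau}\det F_j,\qquad \operatorname{Tr}\big(F_jF(\theta)^{-1}\big)\le k(1+\tau). \tag{9}
$$

These follow from the definition of $R_j$, by multiplying the eigenvalue ratios in A.2, and by adding the diagonal entries in A.3, respectively.

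**Step 1: the overfitting sets have small volume.** Put $c=\frac{k\tau}2+\log\frac{J\sqrt n}{\delta}>0$. Define $t_j(w)>0$ and $U_j\subseteq\mathbb R^k$ by

$$
2n\,t_j(w)^2=c+\frac{\|w-\bar\theta_j\|_{F_j}^2}{2\rho^2},\qquad U_j=\{w:l_D(w)>l_S(w)+t_j(w)\}.
$$

Let $M_j=(2\pi\rho^2)^{-k/2}(\det F_j)^{1/2}$. Tonelli's theorem, inequality (3) and the Gaussian integral give

$$
\mathbb E_S[\operatorname{vol}(U_j)]=\int\Pr_S[w\in U_j]\,dw\le\int e^{-2nt_j(w)^2}dw=\frac{e^{-c}}{M_j}.
$$

By Markov's inequality, with probability at least $1-\delta$,

$$
\sum_{j=1}^JM_j\operatorname{vol}(U_j)\le\frac{Je^{-c}}{\delta}=\frac{e^{-k\tau/2}}{\sqrt n}. \tag{10}
$$

This event does not involve $\theta$. Fix any $S$ for which it holds. From now on, probabilities and expectations are over $\epsilon$ alone.

**Step 2: a perturbed parameter rarely overfits.** Take any $\theta\in\Theta$, choose $j$ for which (9) holds, and let $W=\theta+\epsilon$. By the determinant bound, the density of $W$ is everywhere at most

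$$
(2\pi\rho^2)^{-k/2}(\det F(\theta))^{1/2}\le e^{k\tau/2}M_j.
$$

Hence, by (10),

$$
\Pr[W\in U_j]\le e^{k\tau/2}M_j\operatorname{vol}(U_j)\le\frac1{\sqrt n}. \tag{11}
$$

**Step 3: average over the perturbation.** For every value of $\epsilon$,

$$
l_D(W)\le l^\gamma_{FSAM}(\theta;S)+t_j(W)+\mathbf 1[W\in U_j]+\mathbf 1\big[\|\epsilon\|_{F(\theta)}>\gamma\big]. \tag{12}
$$

Indeed, if both indicators vanish, then $l_D(W)\le l_S(W)+t_j(W)$ and $l_S(W)\le l^\gamma_{FSAM}(\theta;S)$. Otherwise the right side is at least $1$.

Each indicator has mean at most $1/\sqrt n$, the first by (11) and the second by Appendix B. Since $\epsilon$ has mean zero and covariance $\rho^2F(\theta)^{-1}$, (9) gives

$$
2n\,\mathbb E[t_j(W)^2]=c+\frac{\|\theta-\bar\theta_j\|_{F_j}^2}{2\rho^2}+\frac12\operatorname{Tr}\big(F_jF(\theta)^{-1}\big)\le c+\frac{r^2}{2\rho^2}+\frac{k(1+\tau)}2=K.
$$

Thus $\mathbb E[t_j(W)]\le\sqrt{K/(2n)}$ by Cauchy–Schwarz, and taking expectations in (12) proves (7).

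Finally, the square of the left side of (8) is at most $(8+K)/n$. From $1/(2\rho^2)\le(k+\log n)/\gamma^2$, $\log J\le C_0k$ and $k\ge1$ we get $8+K\le C(k+\log\frac n\delta)$, which proves (8). ∎

## Appendix B. Probability of Leaving the Fisher Neighborhood

For $\epsilon$ as in (2), we verify that $\Pr[\|\epsilon\|_{F(\theta)}>\gamma]\le1/\sqrt n$ by the standard Chernoff calculation.

The variable $X=\|\epsilon\|^2_{F(\theta)}/\rho^2$ is a sum of $k$ independent squared standard normals, so $\mathbb E[e^{sX}]=(1-2s)^{-k/2}$ for $s<1/2$. Put $u=1+\sqrt{(\log n)/k}$, so that $\gamma^2/\rho^2=ku^2$, and take $s=(1-u^{-2})/2\in(0,1/2)$. Markov's inequality and $\log u\le u-1$ give

$$
\Pr[X>ku^2]\le e^{-sku^2}\,\mathbb E[e^{sX}]=u^ke^{-k(u^2-1)/2}\le e^{-k(u-1)^2/2}=\frac1{\sqrt n}.\qquad\blacksquare
$$
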